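# Localized Regret Bounds for Information-Directed Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the general regret bound for information-directed sampling (IDS). The bound of Russo and Van Roy grows with the entropy of the optimal action. We replace it with a *localized entropy*, which is never larger and discounts uncertainty about clearly inferior actions. For the unmodified algorithm, localization gives polylogarithmic Bayesian regret under any prior satisfying a margin condition. With a softened learning target, it removes the logarithmic factor incurred by rate-distortion bounds.

We also settle their conjecture that IDS attains the Lai–Robbins bound for Bernoulli bandits. It does so whenever the best and second-best arms are unique. When second place is tied, regret can grow polynomially, and we determine the exponent.

## 1 Introduction

An agent learning from partial feedback pays for information with regret. Information-directed sampling, introduced by Russo and Van Roy [1], chooses actions so as to minimize the ratio of squared expected regret to information gained about the optimal action. Their main theorem states that

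$$\mathbb E[\mathrm{Regret}(T)]\le\sqrt{\overline\Psi_T\,H(\alpha_1)\,T},\tag{1}$$

where $\overline\Psi_T$ is the average of this information ratio and $H(\alpha_1)$ is the prior entropy of the optimal action.

This bound charges the same price for every bit. However, a posterior that still confuses good actions with bad ones offers cheap information, and IDS takes advantage of it. In this paper we quantify that effect. With no assumptions beyond those of [1], we show that IDS satisfies

$$\mathbb E[\mathrm{Regret}(T)]\le\inf_{\beta\ge0}\Big\{2\lambda\beta+\sqrt{\overline\Psi_T\,\mathcal H(\beta)\,T}\Big\}.$$

Here $\lambda$ bounds the information ratio of Thompson sampling. The localized entropy $\mathcal H(\beta)$ equals $H(\alpha_1)$ at $\beta=0$, and decreases to zero when the optimum is unique.

The same idea has three further consequences.

1. Unmodified IDS has Bayesian regret $O(\log^3T)$, for every information structure, if the smallest gap has a bounded prior density.
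2. IDS with a softened target has regret $O(\sqrt{\lambda\kappa T})$. The constant $\kappa$ can be taken to be $H(\alpha_1)$ in every problem, and $d$ in a $d$-dimensional linear problem.
3. On Bernoulli bandits, unmodified IDS attains the exact Lai–Robbins constant for almost every vector of means. At the means $(0.6,0.5,0.5)$, however, its regret grows faster than $T^{1/3}$.

Localization relies on rewards being identically distributed over time. We show that this is unavoidable by proving a lower bound of order $d\sqrt{T\log(T/d^2)}$ for adversarial linear bandits with a fixed action set.

## 2 Literature review

Bound (1) builds on the analysis of Thompson sampling in [2]. Its closest refinements replace entropy with a rate-distortion function [3, 4]. Arumugam and Van Roy [5] combine IDS with rate-distortion-optimal targets, which have the Gibbs form used below. The idea of softening the target comes from these works, and their type of bound is the case $\beta=0$ of our Proposition 1.

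For linear bandits, rate-distortion gives $O(d\sqrt{T\log T})$ [3]. Gouverneur et al. [6] obtain $O(d\sqrt T)$ for a variant of Thompson sampling, under a sub-Gaussian continuity assumption on realized rewards. Algorithms designed for the linear model attain $O(d\sqrt T)$ without that assumption; see Gopalan [7] and the work of Wang cited there. The linear rate is therefore not new in itself. We obtain it as one case of a general bound.

Another line of work replaces entropy with other potentials [8, 9]. This removes the factor $\sqrt{\log K}$ for $K$-armed bandits, which our bounds do not. Like (1) itself [10], those arguments remain valid for arbitrary reward sequences. By Proposition 4, no such argument can give our Corollary 1.

Kirschner et al. [11] prove gap-dependent and asymptotically optimal bounds for a frequentist algorithm with a surrogate information gain and an explicit exploitation rule. Like us, they use the optimality of the IDS distribution and not only a uniform bound on its ratio. To our knowledge, the conjecture in [1] that the original algorithm attains the bound of Lai and Robbins [12] has remained open. Upper-confidence rules have Bayesian regret $O(\log^2T)$ in particular parametric models [13, 14]. Our Corollary 2 loses one logarithm relative to these results, but requires no parametric structure.

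Several of our tools are borrowed. Comparing a Gibbs distribution with the Gibbs distribution of the mean loss is Catoni's localization device [15]; see also [16]. The estimate behind Corollary 3 is due to Kalai and Vempala [17]. In the Bernoulli analysis we first show that the best arm is played often, as in [18], and we use reciprocal posterior tail probabilities, as in [19]. Proposition 4 nests quadratic problems of the kind studied by Shamir [20]. Li et al. [21] prove a similar lower bound for action sets that change over time.

## 3 Problem formulation

We adopt the model of [1]. There is a finite set $\mathcal A$ of $K\ge2$ actions and a random parameter $\theta$. Given $\theta$, the outcome vectors $(Y_{t,a})_{a\in\mathcal A}$ are iid over $t$. In period $t$, the history $\mathcal F_t$ determines a distribution $\pi_t$ on $\mathcal A$. The agent draws $A_t\sim\pi_t$, observes $Y_{t,A_t}$ and earns $R(Y_{t,A_t})$. The known function $R$ takes values in an interval of length one.

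Let $f_\theta(a)=\mathbb E[R(Y_{t,a})\mid\theta]$, let $A^*=A^*(\theta)$ maximize $f_\theta$, and put $\ell_\theta(a)=f_\theta(A^*)-f_\theta(a)$. Then

$$\mathbb E[\mathrm{Regret}(T)]=\mathbb E\sum_{t=1}^T\ell_\theta(A_t).$$

**Further notation.** We write $\mathbb E_t$, $\mathbb P_t$ and $I_t$ for expectation, probability and mutual information given $\mathcal F_t$. Set $\alpha_t(a)=\mathbb P_t(A^*=a)$ and $\Delta_t(a)=\mathbb E_t\ell_\theta(a)$. Functions of an action extend linearly to the set $\mathcal D(\mathcal A)$ of distributions on $\mathcal A$, and actions are identified with point masses. The smallest gap is $\gamma=\min_{a\ne A^*}\ell_\theta(a)$. Logarithms are natural, and $0/0=0$.

## 4 Algorithm design principles

### 4.1 Motivation

Most of our results concern IDS exactly as defined in [1]. A bound that depends only on dimension, however, requires changing what the algorithm tries to learn.

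**Example 1 (a distracting action).** Assign distinct unit vectors $v_\xi\in\mathbb R^2$ to the strings $\xi\in\{1,\dots,16\}^{2T}$. The actions are $0\in\mathbb R^3$ and the vectors $(\pm1,v_\xi)$. Let $\theta=(s/4,v_\xi/16)$, where the sign $s$ and the string $\xi$ are independent and uniform. A nonzero action $a$ returns a reward $\pm1/2$ with mean $a^\top\theta$. Action $0$ returns reward $0$, together with the index and value of a uniformly chosen coordinate of $\xi$.

Suppose only action $0$ has been played before period $t\le T$. It has expected regret $5/16$ and information gain at least $2\log2$. Every other action has expected regret at least $1/4$ and information gain at most $\log2$. Moving probability $u>0$ to other actions therefore multiplies the information ratio by at least $(1-u/5)^2/(1-u/2)>1$. So IDS always plays $0$, and its regret in this three-dimensional linear problem is $5T/16$.

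### 4.2 Information-directed sampling with a learning target

For a probability measure $q$ on $\mathcal D(\mathcal A)$ and $b\ge0$, define

$$Z_\theta(b)=\int e^{-b\ell_\theta}\,dq,\qquad dG_{\theta,b}=\frac{e^{-b\ell_\theta}}{Z_\theta(b)}\,dq,\qquad D_\theta(b)=\int\ell_\theta\,dG_{\theta,b}=-\frac{d}{db}\log Z_\theta(b).$$

The function $D_\theta$ is nonincreasing, since its derivative is minus a variance.

A *target* $\chi\in\mathcal D(\mathcal A)$ is drawn once from a law $P_\theta$, independently of everything else given $\theta$. It is never observed. We consider two kinds.

- The **exact target** is $\chi=A^*$. For it we set $q=\alpha_1$ and $\tau=\infty$.
- A **softened target** has $P_\theta=G_{\theta,\tau}$, for some $q$ and some $\tau\in(0,\infty)$.

Define

$$g_t(a)=I_t(\chi;Y_{t,a}),\qquad e_t=\mathbb E_t\ell_\theta(\chi),\qquad \nu_t=\mathbb E_t\chi,\qquad r_t=\Delta_t(\nu_t)-e_t.$$

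IDS with target $\chi$ chooses

$$\pi_t\in\arg\min_{\pi\in\mathcal D(\mathcal A)}\frac{(\Delta_t(\pi)-e_t)_+^2}{g_t(\pi)}.$$

Let $\Psi_t$ be the minimum and $\overline\Psi_T=T^{-1}\sum_{t\le T}\mathbb E\Psi_t$. For the exact target, $e_t=0$, the policy is that of [1], and $\nu_t=\alpha_t$ is Thompson sampling.

Throughout, $\lambda>0$ is a constant such that, almost surely for all $t$,

$$r_t^2\le\lambda\,g_t(\nu_t).\tag{2}$$

In particular $\Psi_t\le\lambda$. The argument of [2], repeated in Appendix A, shows that such a constant always exists.

**Fact 1.** *If $\mathcal A\subset\mathbb R^d$ and $f_\theta(a)=a^\top w_\theta$, then (2) holds with $\lambda=d/2$ for every target. In every problem it holds with $\lambda=K/2$.*

For the exact target, the full-information and semi-bandit ratio bounds in [1] are also proved by establishing (2). Those constants may be used as $\lambda$ too.

## 5 Regret bounds

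### 5.1 General bound

For finite $b,\beta\in[0,\tau]$, let

$$h_\theta(b)=D_{\rm KL}(P_\theta\,\|\,G_{\theta,b}),\qquad\mathcal H(\beta)=\frac1\beta\int_0^\beta\mathbb E\,h_\theta(b)\,db,$$

with $\mathcal H(0)=\mathbb Eh_\theta(0)$. We call $\mathcal H$ the *localized entropy*. For the exact and softened targets respectively,

$$h_\theta(b)=\log\sum_a\frac{\alpha_1(a)}{\alpha_1(A^*)}e^{-b\ell_\theta(a)},\qquad h_\theta(b)=\int_b^\tau\big(D_\theta(u)-D_\theta(\tau)\big)\,du.\tag{3}$$

In both cases $h_\theta$ is nonnegative and nonincreasing.

**Proposition 1.** *For either kind of target, every $T$ and every finite $\beta\in[0,\tau]$, IDS satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\le T\,\mathbb E\ell_\theta(\chi)+2\lambda\beta+\sqrt{\overline\Psi_T\,\mathcal H(\beta)\,T}.$$

The algorithm does not depend on $\beta$. For the exact target the first term vanishes, and $\beta=0$ gives (1). A rate-distortion-optimal target has Gibbs form with $q$ equal to its own marginal [5]. For such a target $\mathcal H(0)=I(\theta;\chi)$, so $\beta=0$ gives the rate-distortion bound. Taking $\beta=\tau$ instead gives the following.

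**Corollary 1.** *Suppose $\kappa>0$ and $b\,\mathbb ED_\theta(b)\le\kappa$ for all $b>0$. Then IDS with the softened target at $\tau=\sqrt{\kappa T/(2\lambda)}$ satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\le5\sqrt{\lambda\kappa T/2}.$$

With $q=\alpha_1$ the hypothesis holds for $\kappa=H(\alpha_1)$, because $bD_\theta(b)\le-\log Z_\theta(b)\le-\log\alpha_1(A^*)$. The gain over rate-distortion comes from the identity

$$-\log Z_\theta(\tau)=\int_0^\tau bD_\theta(b)\,\frac{db}b.$$

The rate-distortion bound pays for this whole integral over scales. Corollary 1 pays for a single scale.

The next result lets the scale depend on $\theta$. For $\rho>0$, write

$$S_\theta(\rho)=\rho^{-1}\log\sum_ae^{-\rho\ell_\theta(a)}\ge0.$$

**Proposition 2.** *Let $\rho=\rho(\theta)$ take values in a compact subset of $(0,\infty)$, and let $\epsilon>0$. IDS with the exact target satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\le T\big(\epsilon+\mathbb ES_\theta(\rho)\big)+2\lambda\,\mathbb E[\rho]\log\Big(1+\frac{H(\alpha_1)}{\epsilon\,\mathbb E[\rho]}\Big).$$

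### 5.2 Specialized bounds

#### 5.2.1 Gaps and margins

**Corollary 2.** *For $T\ge2$, IDS with the exact target satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\le2+2\lambda\log(KT)\log(1+T)\;\mathbb E\min\{T,1/\gamma\}.$$

*Proof.* Take $\epsilon=1/T$ and $\rho=\log(KT)\min\{T,1/\gamma\}$, so that $\rho\ge\log(KT)\ge\max\{1,H(\alpha_1)\}$. If $\gamma\ge1/T$, then $S_\theta(\rho)\le Ke^{-\rho\gamma}=1/T$. Otherwise $S_\theta(\rho)\le\rho^{-1}\log K\le1/T$. Apply Proposition 2. ∎

Under the margin condition $\mathbb P(\gamma\le x)\le Cx$, the last expectation is at most $1+C\log T$, so regret is $O(\log^3T)$. This covers the Bernoulli bandit with a uniform prior, where $C=K$.

#### 5.2.2 Linear optimization under bandit feedback

**Corollary 3.** *Suppose $\mathcal A\subset\mathbb R^d$ and $f_\theta(a)=a^\top w_\theta$. There is a choice of $q$ and $\tau$, independent of the prior, for which IDS satisfies $\mathbb E[\mathrm{Regret}(T)]\le\frac52d\sqrt T$.*

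*Proof.* Let $\mathcal C$ be the convex hull of $\mathcal A$, of dimension $d'\le d$. Using a triangulation, represent each point of $\mathcal C$ as the mean of a distribution on $\mathcal A$. Let $q$ be the image of the uniform distribution on $\mathcal C$.

For $0<b<b'$, restrict the integral defining $Z_\theta(b')$ to $A^*+(b/b')(\mathcal C-A^*)\subset\mathcal C$. This gives $Z_\theta(b')\ge(b/b')^{d'}Z_\theta(b)$. So $b^{d'}Z_\theta(b)$ is nondecreasing, which means $bD_\theta(b)\le d'$. Apply Corollary 1 with $\kappa=d$ and $\lambda=d/2$. ∎

This order is optimal [22]. In Example 1, softening reduces regret from $5T/16$ to at most $7.5\sqrt T$.

### 5.3 Asymptotic optimality

Consider $K$ Bernoulli arms whose means $\theta_a$ have independent uniform priors. We run IDS with the exact target. Write $\mathbb E_\mu$ for expectation when $\theta=\mu$, where

$$1>\mu_1>\mu_2\ge\dots\ge\mu_K>0.$$

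Let $\mathrm{kl}$ denote Bernoulli relative entropy, and put

$$p=\frac{\log(1-\mu_1)}{\log(1-\mu_2)}>1.$$

**Proposition 3.**

*(i) If the second-best arm is unique, or if $p>2$, then IDS attains the Lai–Robbins bound:*

$$\limsup_{T\to\infty}\frac{\mathbb E_\mu[\mathrm{Regret}(T)]}{\log T}\le\sum_{a=2}^K\frac{\mu_1-\mu_a}{\mathrm{kl}(\mu_a,\mu_1)}.$$

*(ii) If $\mu_2=\mu_3$ and $p\le2$, then $\mathbb E_\mu[\mathrm{Regret}(T)]=T^{1-p/2+o(1)}$.*

Part (i) covers the instance $(0.3,0.2,0.1)$ simulated in [1]. At $(0.6,0.5,0.5)$, the exponent in part (ii) is about $0.339$.

The failure has a simple cause. Two tied arms keep supplying information about which of them is better, at a posterior regret of about $t^{-1/2}$ per period. IDS therefore ignores an apparently poor arm while its probability of being optimal is much smaller than $t^{-1/2}$. The Lai–Robbins bound calls for a threshold of about $t^{-1}$.

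## 6 Conclusion

We have replaced the entropy in the regret bound for IDS with a localized entropy, and used localization to determine when IDS is asymptotically optimal on Bernoulli bandits.

Some questions remain. Proposition 3 does not decide whether the Lai–Robbins bound holds when $\mu_2=\mu_3$ and $p=2$, and it does not treat ties for first place. We do not know whether the third logarithm in our margin bound is necessary. We have also not addressed the cost of computing the information gain for a softened target.

## 7 Extensions

### 7.1 Rewards that are not identically distributed

Bound (1) extends to arbitrary reward sequences. The next result shows that Corollary 3 does not. For large $T\ge d^3$, it also matches the $O(d\sqrt{T\log T})$ upper bound of Bubeck et al. [23] for adversarial linear bandits.

**Proposition 4.** *There is a universal $c>0$ such that the following holds for $d\ge3$ and $T\ge1024d^2$. There are a finite $\mathcal A\subset\mathbb R^d$ and a random sequence $w_1,\dots,w_T$, drawn before play, with $|a^\top w_t|\le1/2$ on $\mathcal A$, such that every policy observing only $A_t^\top w_t$ satisfies*

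$$\mathbb E\max_{a\in\mathcal A}\sum_{t=1}^T(a-A_t)^\top w_t\ge c\,d\sqrt{T\log(T/d^2)}.$$

*Proof.* Put $n=d-2$, and first allow all actions $(1,x,\|x\|^2)$ with $x\in[-1,1]^n$. Let $L\ge1$ be the largest integer with $4Ln^2256^L\le T$, so $L$ has order $\log(T/n^2)$. Use $L$ phases of $N=\lfloor T/L\rfloor$ periods, with zero reward afterwards. Set $\epsilon=N^{-1/2}$.

The density $\varphi(u)=\cos^2(\pi u/2)\mathbf 1\{|u|\le1\}$ is continuously differentiable. It has mean zero, variance below $1/3$ and Fisher information $\pi^2$. Draw the coordinates of $s_1,\dots,s_L\in\mathbb R^n$ and noise variables $\zeta_t$ independently from $\varphi$. Put $z_k=\sum_{j\le k}4^{-j}s_j$. In period $t$ of phase $k$, the loss of $x$ is

$$\epsilon\,16^k\|x-z_k\|^2+\zeta_t.$$

This is linear in the action, and its absolute value is at most $2n\epsilon16^L+1\le2$. The reward is $-1/4$ times the loss.

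Fix a phase $k$ and a coordinate $i$. Condition on all randomness, including the policy's, except $s=s_{k,i}$ and the noise in phase $k$. With $u_t=4^k(x_{t,i}-z_{k-1,i})$, coordinate $i$ contributes loss $\epsilon(u_t-s)^2$. Let $Q$ be the average of $\mathbb E(u_t-s)^2$ over the phase.

We use the van Trees argument [24]. The joint density of $s$ and the phase's observations has logarithmic derivative in $s$ equal to

$$V=\frac{\varphi'(s)}{\varphi(s)}+\sum_t2\epsilon(u_t-s)\frac{\varphi'(\zeta_t)}{\varphi(\zeta_t)}.$$

The terms are martingale differences, so $\mathbb EV^2=\pi^2(1+4Q)$. Each $u_t$ is a function of the observations, so integration by parts in $s$ gives $\mathbb E[(u_t-s)V]=1$. By Cauchy–Schwarz, $\pi^2Q(1+4Q)\ge1$, and hence $Q\ge1/16$.

The fixed point $z_L$ has expected loss at most $\frac\epsilon3\sum_{j\ge1}16^{-j}=\epsilon/45$ per coordinate and period. The policy's expected excess loss is therefore at least

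$$nLN\epsilon\Big(\frac1{16}-\frac1{45}\Big)\ge\frac n{25}\sqrt{TL/2}.$$

Restricting $x$ to a sufficiently fine finite grid changes the comparator's loss by an arbitrarily small amount. ∎

## Appendix A: Preliminary facts

Write $y_t=(\Delta_t(\pi_t)-e_t)_+$, $\bar g_t=g_t(\pi_t)$ and $J_t=I_t(\theta;\chi)$. For the exact target $J_t=H(\alpha_t)\le\log K$, and for a softened target $J_t\le\tau$. Since $\chi$ is independent of the observations given $\theta$, the chain rule gives

$$\mathbb E_t[J_t-J_{t+1}]=\bar g_t.\tag{4}$$

*Proof of Fact 1.* We may project $w_\theta$ onto the span of $\mathcal A$, which makes it bounded. Let $m=\mathbb E_t[w_\theta\mid\chi]-\mathbb E_tw_\theta$ and $\Sigma=\sum_a\nu_t(a)aa^\top$. Pinsker's inequality gives $g_t(\nu_t)\ge2\mathbb E_t[m^\top\Sigma m]$. By Cauchy–Schwarz, with $\Sigma^+$ the pseudoinverse,

$$r_t^2=\Big(\mathbb E_t\sum_a\chi(a)\,a^\top m\Big)^2\le\Big(\sum_a\nu_t(a)\,a^\top\Sigma^+a\Big)\mathbb E_t[m^\top\Sigma m]\le\frac d2g_t(\nu_t).$$

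Every problem is linear in dimension $K$ once actions are identified with unit vectors. ∎

The next fact records what minimizing the ratio provides. Let $\hat\gamma_t(a)=\Delta_t(a)-\min_{a'}\Delta_t(a')$.

**Fact 2.** *IDS satisfies*

$$y_tr_t+y_t^2/2\le2\lambda\bar g_t.\tag{5}$$

*For the exact target, it also satisfies*

$$y_t\le x+\frac{2\lambda\bar g_t}{r_t+x}\quad\text{for all }x>0,\tag{6}$$

$$2\hat\gamma_t(a)\,y_t\le\lambda g_t(a)\quad\text{whenever }\pi_t(a)>0.\tag{7}$$

*Proof.* The claims are trivial if $y_t=0$. Otherwise $0<\Psi_t=y_t^2/\bar g_t\le\lambda$. Every $\pi$ then has $\Delta_t(\pi)>e_t$, and in particular $r_t>0$.

As in the proof of [1, Proposition 6], $\pi_t$ minimizes $(\Delta_t(\pi)-e_t)^2-\Psi_tg_t(\pi)$ over the simplex. The first-order conditions are

$$\Psi_tg_t(a)\le y_t\big(2\Delta_t(a)-2e_t-y_t\big),\tag{8}$$

with equality when $\pi_t(a)>0$. Averaging over $\nu_t$ and using (2) gives $y_tr_t^2\le\lambda\bar g_t(2r_t-y_t)$. Thus $2r_t>y_t$, and (5) follows from $4r_t^2\ge(2r_t-y_t)(2r_t+y_t)$.

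For (6), note that

$$(y_t-x)(r_t+x)\le y_tr_t+x(y_t-x)\le y_tr_t+y_t^2/4\le2\lambda\bar g_t.$$

For (7), inequality (8) at a minimizer of $\Delta_t$ gives $y_t\le2\min_{a'}\Delta_t(a')$. Equality in (8) at $a$ then gives $\Psi_tg_t(a)\ge2y_t\hat\gamma_t(a)$. ∎

The last fact is the localization step. It shows that if much remains to be learned, then $r_t$ is large.

**Fact 3.** *For every finite $\mathcal F_t$-measurable $b\in[0,\tau]$,*

$$J_t\le b\,r_t+\mathbb E_th_\theta(b).\tag{9}$$

*For the exact target and $\rho$ as in Proposition 2,*

$$J_t\le\frac{r_t+\mathbb E_tS_\theta(\rho)}{\mathbb E_t[1/\rho]}.\tag{10}$$

*Proof.* Let $d\bar G=e^{-b\Delta_t}dq/\bar Z$ be a probability measure. Mutual information is the minimum of $\mathbb E_tD_{\rm KL}(P_\theta\|\cdot)$ over measures not depending on $\theta$. Hence

$$J_t\le\mathbb E_tD_{\rm KL}(P_\theta\|\bar G)=\mathbb E_th_\theta(b)+b\,r_t+\log\bar Z-\mathbb E_t\log Z_\theta(b).$$

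The map $u\mapsto\log\int e^{-u}dq$ is convex and $\Delta_t=\mathbb E_t\ell_\theta$. So $\log\bar Z\le\mathbb E_t\log Z_\theta(b)$, which proves (9).

For (10), take $b=1/\mathbb E_t[1/\rho]$. Gibbs' inequality gives $H(\alpha_t)\le br_t+\log\sum_ae^{-b\Delta_t(a)}$. The weight $b/\rho$ has posterior mean one, and $b\Delta_t=\mathbb E_t[(b/\rho)\,\rho\ell_\theta]$. By convexity, the logarithm is at most $b\,\mathbb E_tS_\theta(\rho)$. ∎

## Appendix B: Proof of Proposition 1

It suffices to treat $\beta>0$, since $\mathcal H(\beta)\le\mathcal H(0)$ and we may let $\beta\downarrow0$. Put $B=2\lambda\beta$ and define the $\mathcal F_t$-measurable quantities

$$\sigma_t=\min\Big\{B,\sum_{s\le t}y_s\Big\},\qquad u_t=\sigma_t-\sigma_{t-1},\qquad z_t=y_t-u_t,$$

with $\sigma_0=0$. Both $u_t$ and $z_t$ are nonnegative, and $z_t>0$ implies $\sigma_t=B$.

Use (4), summation by parts, and (9) with $b=\sigma_t/(2\lambda)$. This gives

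$$\mathbb E\sum_{t\le T}\sigma_t\bar g_t\le\mathbb E\sum_{t\le T}u_tJ_t\le\mathbb E\sum_{t\le T}\frac{\sigma_tu_tr_t}{2\lambda}+\mathbb E\sum_{t\le T}u_t\,h_\theta\Big(\frac{\sigma_t}{2\lambda}\Big).\tag{11}$$

Since $h_\theta$ is nonnegative and nonincreasing, the last sum is at most $\int_0^Bh_\theta(s/(2\lambda))\,ds$ on every sample path. This integral has expectation $B\mathcal H(\beta)$.

When $y_t>0$, write $\bar g_t=(u_t/y_t)\bar g_t+(z_t/y_t)\bar g_t$. Apply (5) to the first term and $\bar g_t=y_t^2/\Psi_t$ to the second. Then

$$\sigma_t\bar g_t\ge\frac{\sigma_tu_tr_t}{2\lambda}+B\,\frac{z_t^2}{\Psi_t},$$

and this also holds when $y_t=0$. Substituting into (11) and cancelling gives $\mathbb E\sum_{t\le T}z_t^2/\Psi_t\le\mathcal H(\beta)$. By Cauchy–Schwarz,

$$\mathbb E\sum_{t\le T}z_t\le\sqrt{\overline\Psi_T\mathcal H(\beta)T}.$$

Finally, $\Delta_t(\pi_t)\le e_t+u_t+z_t$, where $\mathbb Ee_t=\mathbb E\ell_\theta(\chi)$ and $\sum_tu_t\le B$. ∎

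*Proof of Corollary 1.* Let $s=\tau\,\mathbb ED_\theta(\tau)/\kappa\in[0,1]$. By (3) and Fubini's theorem,

$$\mathcal H(\tau)=\frac1\tau\int_0^\tau u\,\mathbb E[D_\theta(u)-D_\theta(\tau)]\,du\le\kappa(1-s/2).$$

Proposition 1 with $\beta=\tau$ bounds regret by $\sqrt{\lambda\kappa T}\,\big(\sqrt2s+\sqrt2+\sqrt{1-s/2}\big)$. The bracket increases on $[0,1]$ and equals $5/\sqrt2$ at $s=1$. ∎

## Appendix C: Proof of Proposition 2

Let $M_t=\mathbb E_t\rho$ and $x_t=\epsilon+\mathbb E_tS_\theta(\rho)$. Since $1/\mathbb E_t[1/\rho]\le M_t$, inequality (10) gives $J_t+\epsilon M_t\le M_t(r_t+x_t)$. By (6),

$$y_t\le x_t+2\lambda\frac{M_t\bar g_t}{J_t+\epsilon M_t}.$$

The function $\Phi(M,J)=M\log(1+J/(\epsilon M))$ is nonnegative. It is jointly concave, being the perspective of a concave function, and $\partial_J\Phi=M/(J+\epsilon M)$. Since $M_t$ is a martingale, (4) and the tangent-plane inequality give

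$$\frac{M_t\bar g_t}{J_t+\epsilon M_t}\le\Phi(M_t,J_t)-\mathbb E_t\Phi(M_{t+1},J_{t+1}).$$

Combining the two displays, taking expectations and summing over $t$ proves the claim. ∎

## Appendix D: Proof of Proposition 3

**Preliminaries.** Take $\lambda=K/2$. Fix $\eta>0$ such that $4\eta$ is smaller than every nonzero difference among $0,\mu_1,\dots,\mu_K,1$. Positive constants $c,C$ may change from line to line but do not depend on time. Both $t$ and $T$ are taken large.

Generate each arm's rewards in advance. Let $\hat\mu_{a,n}$ and $\Pi_{a,n}$ be the sample mean and posterior of arm $a$ after $n$ pulls. Let $N_{t,a}$ count its pulls before period $t$. For $n\ge1$, the standard bounds $(2n)^{-1/2}\le\binom nk(k/n)^k(1-k/n)^{n-k}\le1$ give

$$\sqrt{n/2}\;e^{-n\,\mathrm{kl}(\hat\mu_{a,n},x)}\le\frac{d\Pi_{a,n}}{dx}\le(n+1)\,e^{-n\,\mathrm{kl}(\hat\mu_{a,n},x)}.\tag{12}$$

Under the posterior, the other coordinates $\theta_{-a}$ are independent of $Y_{t,a}$. So $g_t(a)\le I_t(A^*;Y_{t,a}\mid\theta_{-a})$. Given $\theta_{-a}$, the action $A^*$ is determined by $\mathbf 1\{A^*=a\}$, whose entropy is at most $C\alpha_t(a)^{1-\eta}$. With (7), this yields

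$$\pi_t(a)>0\quad\Longrightarrow\quad\hat\gamma_t(a)\,y_t\le C\alpha_t(a)^{1-\eta}.\tag{13}$$

**Step 1: a likely event.** Fix $t$ and put

$$t_0=\lfloor t/4\rfloor,\qquad n_0=\lceil8\eta^{-2}\log t\rceil,\qquad X_s=\frac{\bar g_s}{J_s+1/t}.$$

Call arm $a$ *resolved* in period $s$ if $N_{s,a}\ge n_0$. We claim that the following all hold with $\mathbb P_\mu$-probability $1-O(t^{-2})$.

- (E1) $\sum_{s\le t}X_s\le C\log^2t$.
- (E2) $\sum_{s=s_0}^t\Delta_s(A_s)\le2\sum_{s=s_0}^ty_s+2\log t$ for $s_0\in\{1,t_0\}$.
- (E3) $\mathbb P_s(|\theta_a-\mu_a|>\eta)\le1/t$ for every $s\le t$ and every resolved $a$.

For (E1), work first under the prior. By (4) and concavity of the logarithm,

$$\mathbb E_s\sum_{s'\ge s}X_{s'}\le\Lambda:=\log(1+t\log K).$$

Apply Markov's inequality at the first times the partial sums exceed successive multiples of $e\Lambda$. This gives $\mathbb P(\sum_sX_s>ke\Lambda)\le e^{-k}$ for integers $k\ge1$. On histories of length at most $t$, the ratio $d\mathbb P_\mu/d\mathbb P$ is the posterior density at $\mu$, which is at most $(t+1)^K$. Take $k=\lceil(K+2)\log(t+1)\rceil$.

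For (E2), use $e^x\le1+2x$ on $[0,1]$. It shows that $\exp\sum_s(\Delta_s(A_s)-2y_s)$ is a $\mathbb P_\mu$-supermartingale, and Markov's inequality applies.

For (E3), Hoeffding's inequality gives $|\hat\mu_{a,n}-\mu_a|\le\eta/2$ for all $a$ and $n_0\le n\le t$, except with probability $2Kt^{-3}$. Now use (12) and Pinsker's inequality.

**Step 2: how badly an arm can be underestimated.** For $0<m<\mu_a$, let

$$W_a(m)=\sup_{n\ge0}\frac1{\Pi_{a,n}([m,1])}.$$

We claim that

$$\mathbb P_\mu(W_a(m)\ge z)\le Cz^{-v}\qquad\text{whenever }1\le v<\frac{\log(1-\mu_a)}{\log(1-m)}.\tag{14}$$

Choose $m'\in(m,1)$ with $(1-m')^v\ge1-\mu_a$. For $x'\in[m,m']$, consider

$$x\mapsto\mu_a\Big(\frac x{x'}\Big)^v+(1-\mu_a)\Big(\frac{1-x}{1-x'}\Big)^v.$$

This function is convex, is at most $1$ at $x=0$, and equals $1$ at $x=x'$. Let $L_n$ be the likelihood of the first $n$ rewards of arm $a$. It follows that $(L_n(x)/L_n(x'))^v$ is a supermartingale for each $x\in[0,m]$.

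Its average $U_n$ over $(x,x')\in[0,m]\times[m,m']$ is a nonnegative supermartingale with $U_0=1$. Two applications of Jensen's inequality give

$$\frac1{\Pi_{a,n}([m,1])}-1\le\frac{\int_0^mL_n}{\int_m^{m'}L_n}\le\frac m{m'-m}U_n^{1/v}.$$

Ville's maximal inequality proves (14).

On (E3), if arm $j$ is resolved and $\mu_j+2\eta\le m<\mu_a$, then

$$\Delta_s(j)\ge\mathbb E_s(\theta_a-\theta_j)_+\ge\frac\eta{2W_a(m)}.\tag{15}$$

**Step 3: the best arm is played often.** Put $\delta_t=\mathbb P_\mu(N_{t+1,1}\le t/2)$ and $W_1=W_1(\mu_2+2\eta)$. Work on (E1)–(E3).

Since $y_s^2\le\lambda\bar g_s\le CX_s$, Cauchy–Schwarz gives

$$\sum_{s\le t}\Delta_s(A_s)\le C\sqrt t\log t.\tag{16}$$

If $N_{t+1,1}\le t/2$, at least $t/2-Kn_0$ pulls go to resolved suboptimal arms. Then (15) and (16) force $W_1\ge c\sqrt t/\log t$. Using (14), and noting that $\eta$ can be arbitrarily small, we get

$$\delta_t\le O(t^{-2})+t^{-p/2+o(1)}.\tag{17}$$

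Now suppose the second-best arm is unique. We show that $\sum_t\delta_t<\infty$ by considering two cases.

*Case 1: neither arm 1 nor arm 2 is resolved in period $t_0$.* This requires $K\ge3$, and at least $t_0-1-Kn_0$ pulls have gone to resolved arms $j\ge3$. By (15) and (16), both $W_1$ and $W_2(\mu_3+2\eta)$ are at least $c\sqrt t/\log t$. These variables are independent, and each satisfies (14) for some $v>1$. The probability of this case is therefore summable in $t$.

*Case 2: arm 1 or arm 2 is resolved in period $t_0$.* Let $t_0\le s\le t$. Among resolved arms, one true mean exceeds all others by more than $4\eta$. By (E3), with posterior probability at least $1-K/t$, that coordinate of $\theta$ exceeds every other resolved coordinate by at least $2\eta$.

Each unresolved coordinate has posterior density at most $n_0$. With posterior probability at least $3/4$, no unresolved coordinate lies within $1/(8K^2n_0)$ of another coordinate. When both events occur, the two largest coordinates differ by at least $c/\log t$. Hence $\mathbb E_s\gamma\ge c/\log t$.

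Apply (10) with $\rho=\log(Kt)\min\{t,1/\gamma\}$. As in Corollary 2, $S_\theta(\rho)\le1/t$, so

$$J_s+1/t\le C(r_s+1/t)\log^2t.$$

By (6), $y_s\le1/t+CX_s\log^2t$. Then (E1) and (E2) give

$$\sum_{s=t_0}^t\Delta_s(A_s)\le C\log^4t.$$

If $N_{t+1,1}\le t/2$, at least $t/4-Kn_0$ of these pulls go to resolved suboptimal arms. By (15), $W_1\ge ct/\log^4t$. This has summable probability by (14), so $\sum_t\delta_t<\infty$.

**Step 4: upper bounds.** Fix $a\ne1$ and put

$$k=\mathrm{kl}(\mu_a+\eta,\mu_1-2\eta),\qquad n_T=\Big\lceil\frac{\log T}{(1-\eta)^2k}\Big\rceil.$$

We first set aside four kinds of period.

- At most $n_T$ pulls of $a$ occur while $N_{t,a}<n_T$.
- By Hoeffding's inequality, $O(1)$ pulls of $a$ in expectation occur while its sample mean exceeds $\mu_a+\eta$.
- The expected number of periods with $N_{t,1}\le(t-1)/2$ is at most $1+\sum_{t<T}\delta_t$.
- By Hoeffding's inequality, $O(1)$ periods in expectation have $N_{t,1}>(t-1)/2$ and a sample mean for arm 1 below $\mu_1-\eta$.

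Consider a history meeting none of these four conditions. Then $\hat\gamma_t(a)\ge\mathbb E_t[\theta_1-\theta_a]\ge c$. By (12),

$$\alpha_t(a)\le\mathbb P_t(\theta_a\ge\mu_1-2\eta)+\mathbb P_t(\theta_1\le\mu_1-2\eta)\le Ce^{-(1-\eta)kn_T}+Ce^{-ct}.$$

Since $y_t\ge\pi_t(a)\hat\gamma_t(a)$, inequality (13) gives $\pi_t(a)\le C/T+Ce^{-ct}$. Summing over periods,

$$\mathbb E_\mu N_{T+1,a}\le n_T+\sum_{t<T}\delta_t+O(1).$$

Under either hypothesis of (i), Step 3 shows that $\sum_t\delta_t<\infty$. Letting $\eta\downarrow0$ proves (i). When $p\le2$, inequality (17) gives the upper bound in (ii).

**Step 5: lower bound.** Suppose $\mathcal T=\{j:\mu_j=\mu_2\}$ has at least two elements. First run IDS under $\mu^0=(0,\mu_2,\dots,\mu_K)$. Until the last paragraph, statements hold almost surely and constants may depend on the reward sequences.

For $j\in\mathcal T$, the law of the iterated logarithm gives $n\,\mathrm{kl}(\hat\mu_{j,n},x)=O(\log\log n)$, uniformly over $|x-\mu_2|\le n^{-1/2}$. The lower bound in (12) then gives, for all $n\ge0$,

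$$\int(x-\mu_2)_+\,d\Pi_{j,n}\ge c(n+1)^{-1/2-\eta},\qquad\Pi_{j,n}([0,\mu_2])\ge c(n+1)^{-\eta}.$$

For $a\notin\mathcal T$, including $a=1$, the mass $\Pi_{a,n}([0,\mu_2])$ is positive and tends to one. It is therefore at least $c$.

Let $m_t=1+\max_{j\in\mathcal T}N_{t,j}\le t$. For any arm $a$, choose $j\in\mathcal T\setminus\{a\}$. Posterior independence gives

$$\Delta_t(a)\ge\mathbb E_t(\theta_j-\mu_2)_+\;\mathbb P_t(\theta_a\le\mu_2)\ge c\,m_t^{-1/2-2\eta}.$$

The same lower bound therefore holds for $y_t$.

Suppose arm 1 is pulled in period $t$, with $N_{t,1}=n$ sufficiently large. Its posterior mean is $1/(n+2)$, while that of arm 2 is bounded away from zero. So $\hat\gamma_t(1)\ge c$, and (13) gives

$$\alpha_t(1)\ge c\,m_t^{-\omega},\qquad\omega=\frac{1/2+2\eta}{1-\eta}.\tag{18}$$

On the other hand, compare $\theta_1$ with the most sampled coordinate in $\mathcal T$. That coordinate has density at most $m_t$, and mass at most $Ce^{-cm_t}$ below $\mu_2-\eta$. Hence

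$$\alpha_t(1)\le\frac{m_t}{n+2},\qquad\alpha_t(1)\le(1-\mu_2+\eta)^n+Ce^{-cm_t}.$$

The first bound and (18) force $m_t\to\infty$ as $n\to\infty$. The exponential term in the second bound is then negligible beside (18). Thus $(1-\mu_2+\eta)^n\ge c\,t^{-\omega}$. Letting $\eta\downarrow0$ along a sequence,

$$\limsup_{T\to\infty}\frac{N_{T+1,1}}{\log T}\le\frac1{2|\log(1-\mu_2)|}\qquad\mathbb P_{\mu^0}\text{-almost surely}.$$

Finally, take $n=\lceil(1/2+\eta)\log T/|\log(1-\mu_2)|\rceil$, so that $\mathbb P_{\mu^0}(N_{T+1,1}\le n)\to1$. Each history in this event is at least $(1-\mu_1)^n$ times as likely under $\mu$ as under $\mu^0$. Therefore

$$\mathbb E_\mu[\mathrm{Regret}(T)]\ge(\mu_1-\mu_2)(T-n)(1-\mu_1)^n(1-o(1))\ge c\,T^{1-p(1/2+\eta)}.$$

Since $\eta$ is arbitrary, this completes the proof of (ii). ∎
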